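# Predictive information and the attainable accuracy of robust multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how accurately the slope of a multivariate regression can be estimated when the error density is only known to belong to a given class, and part of the data has been replaced by outliers. We bound the minimax error from both sides by one quantity, a Hellinger modulus of the least favorable predictive distribution. The errors are independent of the predictors, which may be normal, or bounded with a density. The lower bound holds for every class of error densities. The upper bound allows up to 10% of outliers, and holds for every class of bounded scale whose densities are almost unchanged by polynomially small noise. The two bounds differ by a logarithmic factor in the sample size and a constant factor in the fraction of outliers. The upper bound is attained by an estimator with asymptotic breakdown point 50%, for which we have no efficient algorithm. As an example, for errors that are uniform on an unknown convex body between two fixed balls in dimension $q\ge2$, and a small fraction $\eta$ of outliers, the minimax rate is $n^{-(q+3)/(2q+2)}+\eta$ up to logarithms.

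*Key words:* Adaptive estimation, Hellinger distance, minimax rate, multivariate regression, robustness.

## 1 Introduction

In this paper we ask how much efficiency a robust regression estimator can have when the error distribution is unknown. Consider the model

$$\mathbf y=\mathcal B^T\mathbf u+\epsilon, \tag{1}$$

with a $p$-variate predictor $\mathbf u$ and a $q$-variate error $\epsilon$ independent of $\mathbf u$. The intercept is absorbed in $\epsilon$, whose density belongs to a class $\mathcal F$. We observe $n$ independent copies of $(\mathbf u,\mathbf y)$, of which a fraction $\eta$ may be replaced by arbitrary points.

Roelant, Van Aelst and Croux (2009), extending Croux, Rousseeuw and Hössjer (1994), estimate $\mathcal B$ from pairwise differences. Their generalized S-estimators reach a 50% breakdown point and are fairly efficient at normal and Student errors, and their confidence intervals come from a robust bootstrap. This leads to three questions. What is the best accuracy that any estimator can have over $\mathcal F$? Does a method based on pairs reach it? Can this accuracy be certified by a confidence region that stays valid when the class is misspecified?

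The classical answers to the first question cover special situations. For a known density, the accuracy is governed by the Hellinger distance between its translates, under an entropy condition (Le Cam 1973, Birgé 1983). In convex problems there is a least favorable density or pair of densities (Huber 1964, Donoho and Liu 1991). For one fixed density with finite Fisher information, nothing is lost asymptotically by not knowing it (Bickel 1982).

Recently, finite-sample results have been obtained for symmetric univariate errors. Gupta, Lee and Price (2023) attain a smoothed Fisher information, and Kao, Xu and Zhang (2024) adapt to irregular endpoints. Compton and Valiant (2025) nearly attain the known-density rate for mixtures of symmetric log-concave densities with a common center, and show that this is impossible for symmetric unimodal densities. Compton and Schramm (2026) study algorithms for adaptive regression. As far as we know, no formula was available for a general class, even without outliers.

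We give such a formula, up to the factors stated in the abstract. Without outliers it reads as follows. Draw the error density from the least favorable prior on $\mathcal F$, and predict each error from the preceding ones. The slope can then be estimated about as well as if each error had its predictive density as a known density. No symmetry, convexity or finite Fisher information is assumed. The main step is an inequality which shows that any test can be turned into a score function learned from other observations. An asymptotic forerunner is the result of Klaassen (1987) that asymptotically linear estimation requires a consistent estimate of the influence function.

Section 2 defines the modulus and states the lower bound. Section 3 constructs the estimator, and Section 4 gives its accuracy and breakdown point. Confidence regions are treated in Section 5 and an example in Section 6. Section 7 lists what remains open. The proofs are collected in the Appendix.

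## 2 Definitions and lower bound

Norms are Euclidean or Frobenius, and $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The distribution $G$ of $\mathbf u$ is fixed. Positive constants $c$ and $C$ depend only on $p$, $q$ and $G$, unless stated otherwise.

We say that an estimator $T$ has *accuracy $t$ at $f$ against a fraction $\eta$* if the following holds for every $\mathcal B$. With probability at least $0.9$, the sample from (1) with error density $f$ is such that $\|T(\mathcal Z')-\mathcal B\|\le t$ for all $\mathcal Z'$ obtained from it by at most $\eta n$ replacements. The minimax error $\mathcal R_{\mathcal F}(n,\eta)$ is the infimum of the $t$ for which some estimator has accuracy $t$ at every $f\in\mathcal F$.

Put $\mathbf v=(\mathbf u-\mathbf u')/2$, where $\mathbf u'$ is an independent copy of $\mathbf u$.

**Condition 1** *$G$ has a density and finite second moments. For some $J$ and $A$ we can write $\mathbf u=\mathbf w_1+\dots+\mathbf w_J$, where each $\mathbf w_j$ has a density that is at most $A$ times the density of $\mathbf v$. The $\mathbf w_j$ may be dependent.*

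**Lemma 1** *Condition 1 holds for every nonsingular normal distribution, and for every distribution with a density and bounded support.*

For two observations $i\ne j$ and matrices $B,\Delta\in\mathbb R^{p\times q}$, form the point

$$\mathbf z_{ij}(B,\Delta)=\Big(\frac{\mathbf u_i-\mathbf u_j}2,\ \ \mathbf y_i-B^T\mathbf u_i-\Delta^T\frac{\mathbf u_i+\mathbf u_j}2\Big). \tag{2}$$

The *flip* of a point $\mathbf z=(\mathbf v,\mathbf x)$ is $\mathbf z^-=(-\mathbf v,\mathbf x)$. If $\mathcal B=B$, then exchanging $\mathbf u_i$ and $\mathbf u_j$ shows that the law of (2) is invariant under the flip, whatever the error distribution. If $\mathcal B=B+\Delta$, then (2) has the law $P_{\Delta,f}$ of $(\mathbf v,\epsilon+\Delta^T\mathbf v)$. A wrong slope therefore reveals itself by making the sign of $\mathbf v$ predictable.

**Definition 1** *An $(n,\eta)$-scenario at $\Delta$ is an exchangeable distribution $Q$ of $\mathbf z_1,\dots,\mathbf z_n$ with the following property. For some prior $\pi$ on $\mathcal F$, it can be coupled with $\int P_{\Delta,f}^n\,d\pi(f)$ so that the two sequences differ in at most $\eta n$ places.*

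For an exchangeable $Q$, let $Q_k$ be the conditional law of $\mathbf z_{k+1}$ given $\mathbf z_1,\dots,\mathbf z_k$, and let $Q_k^-$ be its image under the flip. The *predictive information* is the random variable

$$I=\sum_{k=0}^{n-1}H^2(Q_k,Q_k^-).$$

**Definition 2** *A matrix $\Delta$ is hidden at $(n,\eta)$ if $Q(I\le1)\ge1/2$ for some $(n,\eta)$-scenario $Q$ at $\Delta$. The predictive modulus is*

$$\omega_{\mathcal F}(n,\eta)=\sup\{\|\Delta\|:\Delta\text{ is hidden at }(n,\eta)\}.$$

For $\eta\ge1$ the modulus is infinite. For $\eta=0$ only the prior has to be chosen. Writing $\bar f_k=E_\pi[f\mid\epsilon_1,\dots,\epsilon_k]$ for the predictive density, we then have

$$I=\sum_{k=0}^{n-1}E_{\mathbf u,\mathbf u'}\,H^2\big(\bar f_k,\ \bar f_k(\cdot-\Delta^T(\mathbf u-\mathbf u'))\big). \tag{3}$$

If $\mathcal F=\{f\}$, all terms in (3) are equal and we recover Le Cam's two-point modulus. If $\mathcal F$ is convex and closed in $L_1$, then $\bar f_k\in\mathcal F$, so that $\omega_{\mathcal F}(n,0)=\sup_{f\in\mathcal F}\omega_{\{f\}}(n,0)$. This is the principle of the least favorable density. In general, (3) counts only those features of $f$ that can be learned from the sample.

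**Theorem 1** *Under Condition 1 there is an integer $C$, depending only on $J$ and $A$, such that for every class $\mathcal F$ of densities and all $n$ and $\eta$,*

$$\mathcal R_{\mathcal F}(n,\eta)\ \ge\ \omega_{\mathcal F}(Cn,\eta/C).$$

The usual chain rule does not give this bound, because changing the slope also changes the earlier residuals from which the error density is learned. We use the following inequality instead. A function of $n$ points is called *balanced* if its average over the $2^n$ ways of flipping some of the points is zero. It is called *odd* if it changes sign when all points are flipped. Odd functions are balanced.

**Lemma 2** *Let $Q$ be any exchangeable distribution of $N$ points, with predictive information $I$. If $\varphi$ is a balanced function of $n\le N$ points and $|\varphi|\le1$, then*

$$E_Q\,\varphi(\mathbf z_1,\dots,\mathbf z_n)\le Q(I>1)+27\,(n/N)^{1/4}.$$

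## 3 Construction of the estimator

For the upper bound we need a largest and a smallest scale.

**Condition 2** *Every $f\in\mathcal F$ satisfies the following, with a common $\rho\in(0,1]$.*

*(a) Some ball of radius 1 has probability at least $0.9$.*

*(b) The $L_1$ distance between $f$ and its convolution with $N_q(\mathbf 0,\rho^2I_q)$ is at most $1/(100n)$.*

Part (a) fixes the units and leaves the intercept and the tails free. The number $\rho$ enters only through its logarithm. It can be taken polynomially small in $n$ if $\int|f(\mathbf x+\delta)-f(\mathbf x)|\,d\mathbf x\le K\|\delta\|^s$ on $\mathcal F$ for some $K,s>0$, which allows jumps and poles. Some condition of this kind is to be expected, since two-point bounds can be unattainable even for the location of a known density (Compton and Valiant 2025, Theorem 1.7).

Let $\varphi^{[m]}(\mathbf z_1,\dots,\mathbf z_b)$ denote the infimum of $\varphi$ over all sequences obtained from $\mathbf z_1,\dots,\mathbf z_b$ by at most $m$ replacements.

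**Lemma 3** *Assume Conditions 1 and 2(b), and let $b\le n/2$. If $\|\Delta\|>\omega_{\mathcal F}(b,2m/b)$, there is a balanced function $\varphi$ of $b$ points with $|\varphi|\le1$, which is Lipschitz with constant $1/\rho$ in $(\mathbf x_1,\dots,\mathbf x_b)$, and for which*

$$\int\varphi^{[2m]}\,dP_{\Delta,f}^b\ge0.06\qquad\text{for all }f\in\mathcal F.$$

We treat several classes $\mathcal F_1,\dots,\mathcal F_M$ at once. Fix a block size $b\le n/2$ and a level $\gamma\in(0,1)$. Choose $s_0>0$ such that every slab of half-width $s_0$ has $G$-probability at most $0.05$, and put $R_0=2\sqrt q/s_0$.

1. Compute an initial slope $\widetilde{\mathcal B}_n$ by fitting a least median of squares (LMS) regression with intercept to each response (Rousseeuw 1984).

2. For each $l\le M$ and $m=0,\dots,b$, take a maximal $\rho'$-separated subset $D_{l,m}$ of
$$\{\Delta:\ \omega_{\mathcal F_l}(b,2m/b)<\|\Delta\|\le2R_0\},\qquad \rho'=\frac{\rho\gamma}{400\,b\,E\|\mathbf u\|}.$$

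3. For $\Delta\in D_{l,m}$, let $\varphi$ be the function of Lemma 3. Let $U_{l,m,\Delta}(B)$ be the average of
$$\varphi^{[m]}\big(\mathbf z_{i_1j_1}(B,\Delta),\dots,\mathbf z_{i_bj_b}(B,\Delta)\big)$$
over all choices of $2b$ distinct indices.

4. Let $\mathcal C_m$ be the set of all $B$ with $\|B-\widetilde{\mathcal B}_n\|\le R_0$ such that $U_{l,m,\Delta}(B)\le0.02$ for all $l$ and all $\Delta\in D_{l,m}$.

5. Take the smallest $\widehat m$ for which $\bigcap_{m\ge\widehat m}\mathcal C_m$ is nonempty, and let $\widehat{\mathcal B}_n$ be the lexicographically first point of this compact set.

The last step is well defined because $D_{l,b}$ is empty. Building estimators from tests goes back to Le Cam and Birgé, and step 5 is the device of Lepskii (1991).

## 4 Efficiency and breakdown point

**Theorem 2** *Assume Condition 1, and let $\mathcal F_1,\dots,\mathcal F_M$ satisfy Condition 2. Suppose that*

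$$n\ge C\,b\log\frac{2nM}{\rho\gamma}. \tag{4}$$

*Let $\eta\le0.1$ and put $\eta'=4\eta+43\sqrt{\eta/b}$. If $f\in\mathcal F_l$, then with probability at least $1-\gamma$,*

$$\|\widehat{\mathcal B}_n-\mathcal B\|\le\omega_{\mathcal F_l}(b,\eta')$$

*for all replacements of at most $\eta n$ observations. Moreover, $\widehat{\mathcal B}_n$ has the same breakdown point as $\widetilde{\mathcal B}_n$.*

The estimator uses neither $l$ nor $\eta$. For predictors in general position, the breakdown point of LMS tends to 50% (Rousseeuw 1984).

The fraction $\eta'$ allows no replacement among $b$ points unless $\eta b\ge47^{-2}$, and in that case $\eta'\le2025\,\eta$. Hence, if $\rho\ge n^{-a}$ for a fixed $a$, then for $\eta\le0.1$ and large $n$ the two theorems give

$$\omega_{\mathcal F}(Cn,\ \eta/C)\ \le\ \mathcal R_{\mathcal F}(n,\eta)\ \le\ \omega_{\mathcal F}\Big(\Big\lfloor\frac n{C\log n}\Big\rfloor,\ C\eta\Big), \tag{5}$$

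where $C$ also depends on $a$. Up to these factors, nothing is lost by working with pairs or by requiring a high breakdown point.

## 5 Robust inference

The sets $\mathcal C_m$ are confidence regions. The classes determine their size, but play no role in their coverage.

**Theorem 3** *In the setting of Theorem 2, put $m=\min(b,\lfloor2\eta b+15\sqrt{2\eta b}\rfloor)$. Let the errors have any distribution satisfying Condition 2(a), with or without a density. With probability at least $1-\gamma$, the following holds for all replacements of at most $\eta n$ observations.*

*(i) $\mathcal B\in\mathcal C_{m'}$ for $m\le m'\le b$.*

*(ii) If the errors have a density in $\mathcal F_l$, then every point of $\mathcal C_m$ is within $\omega_{\mathcal F_l}(b,\eta')$ of $\mathcal B$.*

Together with Theorem 1, this shows that the accuracy of any estimator can be certified, including one that was tailored to a few special densities.

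**Corollary 1** *Assume Conditions 1 and 2. Let $T$ be any estimator based on $n_0$ observations, and let $t_1,\dots,t_M>0$ and $\eta_0\le1$. Suppose that $n\ge Cn_0\log(2nM/(\rho\gamma))$ and that at most $c\eta_0n$ observations are replaced. Then there is a confidence region based on $n$ observations with coverage at least $1-\gamma$ for every error distribution satisfying Condition 2(a). At each $f\in\mathcal F$ where $T$ has accuracy $t_l$ against the fraction $\eta_0$, this region lies within $t_l$ of $\mathcal B$ with probability at least $1-\gamma$.*

## 6 Example

Let $\mathcal K$ be the class of uniform densities on convex bodies $K\subset\mathbb R^q$ with $\{\|\mathbf x\|\le1/2\}\subset K\subset\{\|\mathbf x\|\le1\}$. It describes errors that satisfy unknown convex constraints. These densities have infinite Fisher information, and the class is not convex.

**Theorem 4** *Let $q\ge2$ and assume Condition 1. For $n\ge C$ and $0\le\eta\le c$,*

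$$c\Big(n^{-\frac{q+3}{2q+2}}+\eta\Big)\le\mathcal R_{\mathcal K}(n,\eta)\le C\Big(\Big(\frac{\log n}n\Big)^{\frac{q+3}{2q+2}}+\eta\Big).$$

For bivariate errors without outliers the exponent is $5/6$, whereas least squares has exponent $1/2$. For a known body, (3) gives a modulus of order $1/n$. So not knowing the error density costs a power of $n$ in every dimension $q\ge2$, although these densities are log-concave. This contrasts with the univariate result of Compton and Valiant (2025). The same exponent occurs in the estimation of the volume of a convex body (see Baldin and Reiß 2016).

## 7 Conclusion

We have shown that, under Conditions 1 and 2, the minimax error for the slope is determined by predictive information in the sense of (5). The corresponding accuracy is reached by a high breakdown estimator and by a confidence region whose coverage does not depend on the class.

The results concern rates and do not give sharp efficiency constants. The functions of Lemma 3 come from a minimax theorem, so the estimator is a benchmark rather than a practical procedure. It uses $G$ and a bound on the error scale, and we do not claim affine equivariance. We also do not know whether the logarithm in Theorem 4 can be removed.

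## A Appendix

Functions defined by optimizing over replacements are universally measurable, and we work with completed measures throughout. Total variation distance is denoted by $d_{TV}$.

**Proof of Lemma 1.** If $\mathbf u\sim N(\mu,\Sigma)$, take $\mathbf w_1=\mathbf w_2=\mathbf u/2$. The density of $N(\mu/2,\Sigma/4)$ is bounded by a multiple of that of $N(\mathbf 0,\Sigma/2)$.

Now let $G$ have density $g$ and bounded support. The autocorrelation of $\min(g,1)$ is continuous and positive at the origin. So the density of $\mathbf v$ is bounded below on a ball of some radius $2r$ around the origin. Let $\xi$ be uniform on the ball of radius $r$ and independent of $\mathbf u$, and choose $k$ with $\|\mathbf u\|\le2kr$. Then $\mathbf u$ is the sum of $k$ copies of $\mathbf u/(2k)+\xi$ and $k$ copies of $\mathbf u/(2k)-\xi$. Each summand has a bounded density supported in the ball of radius $2r$. □

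**Proof of Lemma 2.** By exchangeability we may assume that $\varphi$ is invariant under permutations. We may also assume that $\theta:=(n/N)^{1/2}\le1/4$, since otherwise the bound is trivial.

*Step 1: splitting $\varphi$ among the points.* For $T\subset\{1,\dots,N\}$, let $\varphi_T$ be the average of $\varphi$ over the $n$-subsets of $T$, and put $\varphi_T=0$ if $|T|<n$. For $\mathbf s\in\{-1,1\}^T$, let $F(\mathbf s)$ be the value of $\varphi_T$ after flipping the points with $s_i=-1$. Extend $F$ multilinearly to $[-1,1]^T$. Since $\varphi$ is balanced, $F(\mathbf 0)=0$. Define

$$\psi(\mathbf z_i;\mathbf z_{T\setminus i})=\int_0^1\partial_iF(r,\dots,r)\,dr .$$

This is Owen's (1972) formula for the Shapley value. It changes sign when $\mathbf z_i$ is flipped, and it is symmetric in the other points.

If the $s_i$ are independent signs with mean $r$, then $\partial_iF(r,\dots,r)=E[F(\mathbf s)(s_i-r)]/(1-r^2)$. Bessel's inequality gives $\sum_i(\partial_iF)^2\le1/(1-r^2)$. Integrating and using Minkowski's inequality, we obtain

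$$\sum_{i\in T}\psi(\mathbf z_i;\mathbf z_{T\setminus i})=\varphi_T,\qquad\sum_{i\in T}\psi(\mathbf z_i;\mathbf z_{T\setminus i})^2\le\frac{\pi^2}4<\frac52. \tag{A.1}$$

This is a dual form of the $L_1$ Poincaré inequality on the cube (see Ben Efraim and Lust-Piquard 2008).

*Step 2: passing to held-out points.* Fix the $N$ points and a number $t\in[1/2,3/4]$. Let $e_1,\dots,e_N$ be independent Bernoulli($t$) variables and $S=\{i:e_i=1\}$. Form $T$ by keeping each element of $S$ independently with probability $\theta$. For every $i\le N$ put

$$g_i=\psi(\mathbf z_i;\mathbf z_{T\setminus i}),\qquad a_i=E[g_i\mid S],\qquad X=E[\varphi_T\mid S].$$

Neither $g_i$ nor $a_i$ depends on whether $i$ belongs to $S$ or $T$. Therefore (A.1) yields

$$X=\theta\sum_ie_ia_i,\qquad\sum_iEa_i^2\le\sum_iEg_i^2\le\frac5{2t\theta}\le\frac5\theta. \tag{A.2}$$

Let $\xi_i$ and $\zeta_i$ be the standardized indicators of $i\in S$ and $i\in T$. Then $E[\zeta_i\mid S]=\kappa\xi_i$ with $\kappa^2=\theta(1-t)/(1-t\theta)\le1/4$. The products $\xi_L=\prod_{i\in L}\xi_i$ are orthonormal, and so are the products $\zeta_L$. Expand $g_i=\sum_{L\not\ni i}g_{i,L}\zeta_L$, so that $a_i=\sum_L\kappa^{|L|}g_{i,L}\xi_L$. By the Cauchy–Schwarz inequality,

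$$E\Big(\sum_i\xi_ia_i\Big)^2=\sum_{L\ne\emptyset}\kappa^{2(|L|-1)}\Big(\sum_{i\in L}g_{i,L\setminus i}\Big)^2\le\sum_{i,L}(|L|+1)\kappa^{2|L|}g_{i,L}^2\le\frac5\theta .$$

Since $e_i=\frac t{1-t}(1-e_i)+\sqrt{\frac t{1-t}}\,\xi_i$ and $t/(1-t)\le3$, it follows that

$$X=\frac{\theta t}{1-t}\sum_{i\notin S}a_i+W,\qquad EW^2\le15\,\theta. \tag{A.3}$$

For $i\notin S$ we have $a_i=\widehat\psi(\mathbf z_i)$, where $\widehat\psi(\mathbf z)=E[\psi(\mathbf z;\mathbf z_T)\mid S]$. This is an odd function of one point, determined by the points in $S$.

*Step 3: comparison with the predictive distribution.* Now let the points have law $Q$, and let $t$ be uniform on $[1/2,3/4]$. By exchangeability, (A.2) and (A.3) remain true with $S=\{1,\dots,K\}$. Here $K$ is binomial$(N,t)$ given $t$, and $(t,K)$ is independent of the points. The beta integral gives $P(K=k)\le4/(N+1)$. Writing $H_k=H(Q_k,Q_k^-)$ and $H_N=0$, we thus have

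$$E\big[H_K^2\,1\{I\le1\}\big]\le4/N. \tag{A.4}$$

Because $\widehat\psi$ is odd, the Cauchy–Schwarz inequality gives

$$\Big|\int\widehat\psi\,dQ_K\Big|=\frac12\Big|\int\widehat\psi\,d(Q_K-Q_K^-)\Big|\le\Big(2H_K^2\int\widehat\psi^2\,dQ_K\Big)^{1/2}.$$

Let $\mathcal G$ be generated by $t,K,\mathbf z_1,\dots,\mathbf z_K$, and put $Y=E[\sum_{i>K}\widehat\psi(\mathbf z_i)^2\mid\mathcal G]$. By (A.2), $EY\le5/\theta$. Given $\mathcal G$, each $\mathbf z_i$ with $i>K$ has law $Q_K$, and $X$ is known. Conditioning (A.3) on $\mathcal G$ therefore gives

$$X\le3\theta\,(2NH_K^2Y)^{1/2}+E[\,|W|\mid\mathcal G].$$

With (A.4) we obtain $E[X1\{I\le1\}]\le3\theta\sqrt{40/\theta}+\sqrt{15\theta}\le23\sqrt\theta$. As $X\le1$, this shows that $EX\le Q(I>1)+23\sqrt\theta$.

Finally, $EX=P(|T|\ge n)\,E_Q\varphi$. Given $t$, the size of $T$ is binomial with mean at least $n/(2\theta)\ge2n$. Chebyshev's inequality gives $P(|T|<n)\le8\theta\le4\sqrt\theta$, and the lemma follows. □

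**Lemma 4** *Let $\varphi$ be an odd real function of $n$ points. Suppose that for each $f\in\mathcal F$, with $P^n_{\Delta,f}$-probability at least $0.9$, the function $\varphi$ is positive at all sequences obtained by at most $m$ replacements. Then $\Delta$ is not hidden at $(N,m/N)$ for any $N\ge10^8n$.*

**Proof of Lemma 4.** In any such scenario $Q$, the first $n$ points differ in at most $m$ places from a sample of a mixture of the $P^n_{\Delta,f}$. Hence $E_Q\operatorname{sign}\varphi\ge0.8$. Lemma 2 gives $Q(I>1)\ge0.8-0.27>1/2$. □

**Proof of Theorem 1.** Let $T$ have accuracy $t$ on $\mathcal F$, put $m=\lfloor\eta n\rfloor$, and let $\|\Delta\|>t$. We construct a function as in Lemma 4.

For a regression sample of size $n$, let $d$ be the least number of replacements needed to obtain $\operatorname{tr}(\Delta^TT)>0$. Let $\chi$ be the average of $\max(-1,1-2d/(m+1))$ over all permutations of the sample. One replacement changes $\chi$ by at most $2/(m+1)$. For every $f\in\mathcal F$, the mean of $\chi$ is at least $0.8$ at slope $\Delta$ and at most $-0.8$ at slope $-\Delta$.

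Write $\mathbf u_i=\sum_l\mathbf w_{il}$ as in Condition 1. Let $\mu_j$ be the mean of $\chi$ when

$$\mathbf y_i=\epsilon_i+\Delta^T\Big(\sum_{l\le j}\mathbf w_{il}-\sum_{l>j}\mathbf w_{il}\Big).$$

Then $\mu_J-\mu_0\ge1.6$.

Given $n_1=\lceil160AJ\rceil n$ points $(\mathbf v_i,\mathbf x_i)$ and $1\le j\le J$, perform the following simulation. Accept each point with probability equal to the ratio of the densities of $\mathbf w_j$ and $\mathbf v$ at $\mathbf v_i$, divided by $A$. For an accepted point set $\mathbf w_{ij}=\mathbf v_i$, draw the other $\mathbf w_{il}$ from their conditional law given $\mathbf w_{ij}$, and put

$$\mathbf u_i=\sum_l\mathbf w_{il},\qquad\mathbf y_i=\mathbf x_i+\Delta^T\Big(\sum_{l<j}\mathbf w_{il}-\sum_{l>j}\mathbf w_{il}\Big).$$

Apply $\chi$ to the first $n$ accepted observations, adding zeros if there are too few. Let $\chi_j$ be the expectation of the result over the simulation. Replacing one point changes at most one member of the simulated sample, so it changes $\chi_j$ by at most $2/(m+1)$.

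Under $P_{\Delta,f}^{n_1}$, Chebyshev's inequality shows that fewer than $n$ points are accepted with probability at most $4A/n_1\le1/(40J)$. So the mean of $\chi_j$ is within $1/(20J)$ of $\mu_j$. Let $\chi_j^-$ denote $\chi_j$ evaluated at the flipped points. These have law $P_{-\Delta,f}^{n_1}$, so the mean of $\chi_j^-$ is within $1/(20J)$ of $\mu_{j-1}$. Consequently

$$\varphi_0=\frac12\sum_{j=1}^J(\chi_j-\chi_j^-)$$

is odd, is bounded by $J$, and has mean at least $3/4$. One replacement changes it by at most $2J/(m+1)$.

Let $\varphi$ be the sum of $\varphi_0$ over $160J^2$ disjoint blocks of $n_1$ points. By Chebyshev's inequality, $\varphi\ge80J^2$ with probability at least $0.9$, while $m$ replacements change $\varphi$ by at most $2J$. Lemma 4 shows that $\Delta$ is not hidden at $(Cn,\eta/C)$ for any integer $C\ge10^8\cdot160J^2\lceil160AJ\rceil$. Hence $\omega_{\mathcal F}(Cn,\eta/C)\le t$. □

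**Proof of Lemma 3.** For a distribution $Q$ of $b$ points, let $Q^*$ be the law obtained by flipping each point independently with probability $1/2$.

*Step 1.* We show that every $(b,2m/b)$-scenario $Q$ at $\Delta$ satisfies

$$d_{TV}(Q,Q^*)\ge0.07. \tag{A.5}$$

The argument is the standard one for Hellinger processes (Jacod and Shiryaev 1987). It is applied to a predictive test of the kind used by Podkopaev and Ramdas (2023).

Put $\nu_k=(Q_k+Q_k^-)/2$. Choose a jointly measurable version $\lambda_k\ge0$ of $dQ_k/d\nu_k$ with $\lambda_k(\mathbf z)+\lambda_k(\mathbf z^-)=2$ everywhere, and let $\Lambda=\prod_{k<b}\lambda_k(\mathbf z_{k+1})$. Averaging over the flips of $\mathbf z_b,\mathbf z_{b-1},\dots$ in turn gives $E_{Q^*}\Lambda=1$. Furthermore,

$$\int\lambda_k^{-1/2}\,dQ_k=\frac12\int\big(\sqrt{\lambda_k}+\sqrt{2-\lambda_k}\big)\,d\nu_k\le\big(1-H_k^2/2\big)^{1/2}\le e^{-H_k^2/4},$$

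so that $E_Q[\Lambda^{-1/2}e^{I/4}]\le1$. Hölder's inequality with exponents $3$ and $3/2$ now yields $\int e^{I/6}\,d(Q\wedge Q^*)\le1$.

Put $d=d_{TV}(Q,Q^*)$. Since $\Delta$ is not hidden, $Q(I>1)>1/2$, and hence

$$1\ge1-d+(e^{1/6}-1)(1/2-d).$$

This gives $d\ge(1-e^{-1/6})/2>0.07$.

*Step 2.* Let $\mathcal S$ be the operation that adds independent $N(\mathbf 0,\tau^2I_p)$ noise to each $\mathbf v_i$ and $N(\mathbf 0,\rho^2I_q)$ noise to each $\mathbf x_i$. With $\xi\sim N(\mathbf 0,I_p)$, Condition 2(b) gives

$$d_{TV}(\mathcal SP_{\Delta,f},P_{\Delta,f})\le\frac1{200n}+\frac{\tau E\|\Delta^T\xi\|}\rho+d_{TV}(\mathbf v+\tau\xi,\mathbf v).$$

As $\mathbf v$ has a density and $b\le n/2$, we can fix $\tau>0$ so that the right side is at most $1/(200b)$.

Take a scenario $Q$ together with its coupled clean sequence, and add the same noise to both. The noisy clean sequence can be coupled with an exact sample from the same mixture so that they agree with probability at least $0.995$. Use the noisy contaminated sequence when they agree, and the exact sample otherwise. After a random permutation this defines a scenario within $0.005$ of $\mathcal SQ$ in total variation. By (A.5), $d_{TV}(\mathcal SQ,(\mathcal SQ)^*)\ge0.06$.

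*Step 3.* An indicator function minus its average over flips is balanced and bounded by 1. So for each scenario $Q$ there is a balanced $\varphi_1$ with $|\varphi_1|\le1$ and $\int\varphi_1\,d\mathcal SQ\ge0.06$.

These functions form a convex, weak-* compact subset of $L_\infty$, and the laws $\mathcal SQ$ form a convex set of Lebesgue densities. For a bilinear function on two convex sets, which is continuous in the first variable and has compact first set, $\max\inf=\inf\max$ (Fan 1953). Hence a single $\varphi_1$ works for all scenarios, and we may average it over permutations.

Let $\varphi$ be the expectation of $\varphi_1$ over the noise. It is continuous, balanced and bounded by 1. Gaussian smoothing makes it Lipschitz with constant $1/\rho$ in the $\mathbf x_i$. It satisfies $E_Q\varphi\ge0.06$ for all scenarios. By continuity, the infimum defining $\varphi^{[2m]}$ can be approached by measurable replacements from a countable dense set. Followed by a random permutation, such replacements define scenarios, which proves the lemma. □

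**Proof of Theorem 3.** We define four events in terms of the uncontaminated sample. Each fails with probability at most $\gamma/4$ if the constant in (4) is large enough.

The first event is that at least $0.85n$ errors lie in the ball of Condition 2(a), and that no slab of half-width $s_0$ contains more than $0.1n$ predictors. By the inequalities of Hoeffding and Vapnik–Chervonenkis, it fails with probability at most $Ce^{-cn}$.

On this event, consider one response and a contaminated sample. The true slope $\beta$, with a suitable intercept, fits at least $0.75n$ unchanged observations to within 1. So the LMS fit, with slope $\widetilde\beta$, fits at least $n/2$ observations to within 1. At least $n/4$ observations belong to both groups, and their predictors lie in a slab of half-width $2/\|\widetilde\beta-\beta\|$. Hence $\|\widetilde\beta-\beta\|\le2/s_0$, and

$$\|\widetilde{\mathcal B}_n-\mathcal B\|\le R_0. \tag{A.6}$$

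The second event is that, for every function $\varphi$ used in the construction, the average of $\varphi$ at the points $\mathbf z_{ij}(\mathcal B,\Delta)$ is at most $0.01$. This average has mean zero, because $\varphi$ is balanced and the points are independent with flip-invariant laws.

The third event concerns the functions $\varphi$ that belong to the index $m$ and to a class containing the error density. It requires that the average of $\varphi^{[2m]}$ at the points $\mathbf z_{ij}(\mathcal B-\Delta,\Delta)$ is at least $0.05$. By Lemma 3 this average has mean at least $0.06$.

These averages are U-statistics of order $2b$ with kernels in $[-1,1]$. Each deviates by $0.01$ in a given direction with probability at most $\exp(-\lfloor n/2b\rfloor/20000)$ (Hoeffding 1963, Section 5). There are at most $M(b+1)(1+4R_0/\rho')^{pq}$ functions, so (4) suffices for a union bound.

The fourth event is $(\rho'b/\rho)\,n^{-1}\sum_i\|\mathbf u_i\|\le0.01$. Its probability is bounded by Markov's inequality.

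Now take any contaminated sample. If $m=b$, both claims follow from (A.6) and the fact that the modulus is infinite. So let $m<b$. The number of replaced observations among $2b$ randomly chosen indices has mean and variance at most $2\eta b$. It therefore exceeds $m$ for at most a fraction $1/225$ of the choices. These choices affect any of our averages by less than $0.01$.

For the other choices and $m'\ge m$, the value of $\varphi^{[m']}$ at the contaminated points is at most the value of $\varphi$ at the clean points. Hence $U_{l,m',\Delta}(\mathcal B)\le0.02$, and with (A.6) this proves (i).

For (ii), suppose that $B\in\mathcal C_m$ and $\|\mathcal B-B\|>\omega_{\mathcal F_l}(b,2m/b)$. By (A.6), $\|\mathcal B-B\|\le2R_0$, so some $\Delta\in D_{l,m}$ is within $\rho'$ of $\mathcal B-B$. The clean points $\mathbf z_{ij}(B,\Delta)$ and $\mathbf z_{ij}(\mathcal B-\Delta,\Delta)$ differ only in their second component, and by at most $\rho'\|\mathbf u_i\|$. The function $\varphi^{[2m]}$ inherits the Lipschitz constant $1/\rho$. By the third and fourth events, its average at the clean points $\mathbf z_{ij}(B,\Delta)$ is thus at least $0.04$.

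When at most $m$ points are affected, $\varphi^{[m]}$ at the contaminated points is at least $\varphi^{[2m]}$ at the clean points. So $U_{l,m,\Delta}(B)\ge0.03$, a contradiction. Since $2m/b\le\eta'$, claim (ii) follows. □

**Proof of Theorem 2.** On the event of Theorem 3, claim (i) gives $\widehat m\le m$. Hence $\widehat{\mathcal B}_n\in\mathcal C_m$, and claim (ii) gives the error bound. The breakdown points agree because $\|\widehat{\mathcal B}_n-\widetilde{\mathcal B}_n\|\le R_0$ for every data set. □

**Proof of Corollary 1.** Let $\mathcal F_l$ consist of the $f\in\mathcal F$ at which $T$ has accuracy $t_l$, discarding empty classes. Put $b=C_1n_0$, with $C_1$ the constant of Theorem 1. Then $\omega_{\mathcal F_l}(b,\eta_0/C_1)\le t_l$. Take $\eta=c\eta_0$ with $c$ small. If $\eta_0n_0\ge1$ then $\eta'b\le\eta_0n_0$, and otherwise $\eta'b<1$. In both cases $\omega_{\mathcal F_l}(b,\eta')\le t_l$, and Theorem 3 applies. □

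**Proof of Theorem 4.** Put $h=n^{-2/(q+1)}$, so that $\sqrt{h/n}=n^{-(q+3)/(2q+2)}$.

*Lower bound.* Let $\beta:\mathbb R^q\to[0,1]$ be smooth, equal to 1 on $[-1,1]^q$ and zero outside $[-2,2]^q$. For $j\in\mathbb Z^q$ put $\beta_j(\mathbf x)=\beta(\mathbf x/\sqrt h-j)$, and define

$$K_\theta=\Big\{\mathbf x:\ \|\mathbf x\|^2+c_0h\sum_j\theta_j\beta_j(\mathbf x)\le1\Big\}.$$

As prior, let the $\theta_j$ be independent with density $3\theta^2$ on $[0,1]$. For small $c_0$ the perturbation is at most $h$ and its Hessian has norm at most 1. Then $K_\theta$ is convex, its boundary lies in the shell $1-h\le\|\mathbf x\|^2\le1$, and its uniform density belongs to $\mathcal K$. Varying one $\theta_j$ changes the volume by at most $Ch^{(q+1)/2}=C/n$.

Fix $k<n$ and $\|\delta\|\le h$. We have $\bar f_k(\mathbf x)=\bar f_k(\mathbf x+\delta)$ unless $\mathbf x$ lies within distance $h$ of the shell, a set of volume at most $Ch$. For such an $\mathbf x$, choose $j$ with $\beta_j=1$ on the segment from $\mathbf x$ to $\mathbf x+\delta$. Let $\widetilde f$ be the predictive density given $\epsilon_1,\dots,\epsilon_k$ and all $\theta_l$ with $l\ne j$.

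Write $V(s)$ for the volume of the body when $\theta_j=s$. Let $\theta^*\in[\theta_j,1]$ be the largest $s$ for which the body contains the $k$ errors. A point $\mathbf x'$ of the segment lies in the body if and only if $s\le t(\mathbf x')$, where $t$ has Lipschitz constant at most $C/h$. Hence $\widetilde f(\mathbf x')=\Psi(t(\mathbf x'))$, with

$$\Psi(t)=\frac{\int_0^{\min(t_+,\theta^*)}s^2V(s)^{-k-1}\,ds}{\int_0^{\theta^*}s^2V(s)^{-k}\,ds}.$$

The function $V^k$ varies by a bounded factor. So for $0<t<\theta^*$ we have $\Psi(t)\ge c(t/\theta^*)^3$ and $\Psi'(t)\le Ct^2/\theta^{*3}$. It follows that $\sqrt\Psi$ is Lipschitz with constant $C/\theta^*\le C/\theta_j$.

Now $\bar f_k=E[\widetilde f\mid\epsilon_1,\dots,\epsilon_k]$, the function $(\sqrt a-\sqrt{a'})^2$ is jointly convex, and $E\theta_j^{-2}=3$. Therefore

$$E\Big(\sqrt{\bar f_k(\mathbf x)}-\sqrt{\bar f_k(\mathbf x+\delta)}\Big)^2\le C\|\delta\|^2/h^2.$$

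Integration over $\mathbf x$ gives $EH^2(\bar f_k,\bar f_k(\cdot+\delta))\le C\|\delta\|^2/h$. This extends to all $\delta$ by dividing the shift into equal steps and using the triangle inequality. By (3), $EI\le Cn\|\Delta\|^2/h$. Markov's inequality yields $\omega_{\mathcal K}(n,0)\ge c\sqrt{h/n}$, and Theorem 1 gives the first term of the lower bound.

For the second term fix $f\in\mathcal K$. The laws of one observation at the slopes $\Delta$ and $-\Delta$ are within $C\|\Delta\|$ in total variation. For $\|\Delta\|=\eta/(10C)$, the two samples can thus be coupled to differ in at most $\eta n$ places with probability at least $0.9$. An estimator with accuracy $t$ is then within $t$ of both slopes with probability at least $0.7$. Hence $t\ge\|\Delta\|$.

*Upper bound.* The convex subsets of the unit ball have an $h$-net in Hausdorff distance with at most $\exp(Ch^{-(q-1)/2})$ elements (Bronshtein 1976). Enlarging its elements by $h$ gives a family $\mathcal N$ with $\log|\mathcal N|\le Cnh$, such that every body $K$ of our class lies in some $L\in\mathcal N$ with $\operatorname{vol}(L\setminus K)\le Ch$. Let $1/\lambda$ be four times the volume of the unit ball. We use an excess mass criterion (cf. Hartigan 1987),

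$$S(\mathbf x_1,\dots,\mathbf x_n)=\min_{L\in\mathcal N}\big\{n\lambda\operatorname{vol}L+\#\{i:\mathbf x_i\notin L\}\big\},$$

and denote a minimizer by $\widehat L$.

Let $\mathbf x_i=\epsilon_i+\Theta^T\mathbf v_i$ with $\epsilon_i$ uniform on $K$. Put $a(L)=P(\mathbf x_1\notin L)$ and $e(\Theta)=ES-n\lambda\operatorname{vol}K$. The function $e$ is even. Choosing $L\supset K$ as above shows that

$$e(\Theta)\le Cn(h+\|\Theta\|). \tag{A.7}$$

The chords of $K$ have length at most 2, so $\operatorname{vol}((K+\delta)\setminus K)\ge\min(1,\|\delta\|/2)\operatorname{vol}K$. For independent copies $\delta,\delta'$ of $\Theta^T\mathbf v$ we also have

$$\operatorname{vol}L\ge\operatorname{vol}\big((K+\delta)\cup(K+\delta')\big)-\operatorname{vol}\big((K+\delta)\setminus L\big)-\operatorname{vol}\big((K+\delta')\setminus L\big).$$

Taking expectations gives $\lambda\operatorname{vol}L+a(L)/2\ge\lambda\operatorname{vol}K+c\min(1,\|\Theta\|)$.

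For each $L$, the variable $Z_L=\frac34na(L)-\#\{i:\mathbf x_i\notin L\}$ satisfies $Ee^{Z_L/2}\le1$, because $1-e^{-1/2}>3/8$. Hence $E\max_LZ_L\le Cnh$, and

$$e(\Theta)\ge cn\min(1,\|\Theta\|)+\tfrac14nEa(\widehat L)-Cnh. \tag{A.8}$$

Together, (A.7) and (A.8) imply $Ea(\widehat L)\le C(h+\|\Theta\|)$.

Let $S^{(i)}$ be the value of $S$ after redrawing $\mathbf x_i$. Then $S^{(i)}-S\le1$, and this difference is positive only if the new point falls outside $\widehat L$. The Efron–Stein inequality $\operatorname{Var}S\le\sum_iE(S^{(i)}-S)_+^2$ (Boucheron et al. 2013, Theorem 3.1) therefore gives

$$\operatorname{Var}S\le nEa(\widehat L)\le Cn\big(h+\min(1,\|\Theta\|)\big). \tag{A.9}$$

Now fix $\Delta\ne0$, put $r=\min(1,\|\Delta\|)$, and let $\ell=\lceil C_2h/\|\Delta\|\rceil$. Define the odd function

$$\varphi=\frac1\ell\sum_{j=1}^\ell\Big[S\big((\mathbf x_i+(2j-1)\Delta^T\mathbf v_i)_{i\le n}\big)-S\big((\mathbf x_i-(2j-1)\Delta^T\mathbf v_i)_{i\le n}\big)\Big].$$

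Under $P^n_{\Delta,f}$ its mean telescopes to $(e(2\ell\Delta)-e(0))/\ell$. By (A.7) and (A.8) this is at least $cnr$, provided that $C_2$ is large and $C_2h\le1/4$. By (A.9) its variance is at most $Cn(h+r)$. One replacement changes $\varphi$ by at most 2.

Chebyshev's inequality shows that the assumption of Lemma 4 holds whenever $r\ge C(\sqrt{h/n}+m/n)$. Taking $n=\lfloor N/10^8\rfloor$ and $m=\lfloor\eta N\rfloor$, we conclude that

$$\omega_{\mathcal K}(N,\eta)\le C\big(N^{-(q+3)/(2q+2)}+\eta\big)$$

for $N\ge C$ and $\eta\le c$. The class $\mathcal K$ satisfies Condition 2 with $\rho=c/n$. We apply Theorem 2 with $\gamma=0.1$ and $b$ of order $n/\log n$. Since $\eta'\le26\eta+22/b$, this gives the upper bound. □
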